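\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\etal}{\emph{et al.}}

\title{An Unconditional Quantum/Classical Example Separation\\ for Sample Amplification at a Linear Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm holds $T$ quantum examples of an unknown function, far too few to learn it. Can it output more than $T$ independent, correctly labelled classical examples, with negligible error? For infinitely many $n$, we construct a class of functions with $n$-bit inputs and two-bit labels for which it can. A polynomial-time quantum algorithm turns $T\geq n^5$ quantum examples into $(1+\gamma)T$ classical ones, where $\gamma=\Theta(\log n/n)$, with total variation error $2^{-\Omega(T/n^4)}$. For such $T$ up to $2^{\Omega(n/\log n)}$, every algorithm with $T$ classical examples has error close to $1$ on this task, and the class cannot be learned from $T$ quantum examples. The separation uses no oracle and no computational assumption. We also prove a converse for classes closed under addition, such as ours: negligible-error amplification at a constant rate above $2$ implies learnability from polynomially many more classical examples.
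\end{abstract}

\section{Introduction}
In 1994, Kearns \etal~\cite{KMRRSS} formalized the problem of learning to generate: after seeing samples from an unknown distribution, produce a procedure that samples from nearly the same distribution. A year later, Bshouty and Jackson \cite{BJ} introduced quantum examples, which present the data in superposition. Sweke \etal~\cite{SSHE} brought the two ideas together, and asked whether quantum examples help a learner that already has a quantum computer. Chen \cite{Chen} recently gave an oracle separation for this question. He also gave an oracle relative to which one can generate labelled examples of a function that is hard to predict, assuming one-way permutations. He asked whether the oracles can be removed, and how large the gap between the two kinds of example can be.

For learning, the gap in the number of examples is at most polynomial. Indeed, $T$ quantum examples occupy $O(Tn)$ qubits, so they can tell apart only $2^{O(Tn)}$ functions. A class learnable from them therefore has a net of that size, and a classical learner can search the net (see also \cite{SG}). An exponential separation for learning must then be about running time, where our lower bounds need oracles or assumptions.

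This argument uses the fact that a generator can be run as often as we like. It does not apply if we only ask for a fixed number of examples, larger than the number we received. That task is \emph{sample amplification}, introduced by Axelrod \etal~\cite{AGSV}. Its output must be close in total variation (TV) distance to a true i.i.d.\ sample, so it must fool even an unbounded verifier who knows the function. We study the following question:
\begin{framed}\itshape
\noindent Can each quantum example be exchanged for more than one classical example, with negligible total error, by an algorithm that has far too few of them to learn?
\end{framed}
One might expect not. If we could make one extra \emph{quantum} example with negligible error, we could repeat the process until the output held more information about the function than the input. So the algorithm has to produce examples that are good once measured, but that cannot be fed back in.

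\subsection{Our Results}
Our main result answers the question positively.
\begin{theorem}[Informal, see Theorems~\ref{thm:upper} and~\ref{thm:lower}]\label{inf:main}
There is a constant $c>0$ such that, for infinitely many $n$, there is a class of functions from an explicit set of $n$-bit strings to $\{0,1\}^2$ with the following properties, for some $\gamma=\Theta(\log n/n)$ and all $n^5\leq T\leq 2^{cn/\log n}$.
\begin{enumerate}
\item In time $\poly(n,T)$, one can turn $T$ quantum examples into $\lceil(1+\gamma)T\rceil$ classical examples, with TV error $2^{-\Omega(T/n^4)}$.
\item Every algorithm that attempts this with $T$ classical examples has TV error $1-2^{-\Omega(\gamma T)}$.
\item With $T$ quantum examples, one can learn neither a hypothesis nor a generator to error $1/3$.
\end{enumerate}
\end{theorem}
Two other settings of the parameters are worth stating (Section~\ref{sec:params}). With $\gamma=\Theta(1/\sqrt n)$, classical examples cannot be amplified by \emph{even one} example, to error $2/3$, until $T=2^{\Omega(\sqrt n)}$. And for every fixed power of two $D\geq4$, the constant rate $1+1/(1000D)$ is attained by a class that needs $\Omega(n^{D-2})$ quantum examples to learn.

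Thus both phenomena studied in \cite{Chen} occur unconditionally in amplification, and in the same class. Quantum examples are exponentially more useful than classical ones, and they let us make up labelled data for a function that we cannot learn.

Our second result limits the exchange rate. Call a class \emph{linear} if it is closed under pointwise addition modulo $2$. The classes above are linear.
\begin{theorem}[Informal, see Theorem~\ref{thm:ceiling}]\label{inf:ceiling}
Fix $\xi>0$, and consider a linear class with $n$-bit inputs and $O(n)$-bit labels. If $T$ quantum examples can be turned into $(2+\xi)T$ classical examples with error negligible in $n$, then the class is learnable from $T\cdot\poly(n)$ classical examples, though not necessarily in polynomial time.
\end{theorem}

\paragraph{A Comment on the Model.} Our algorithm outputs a bounded number of examples and not a reusable generator. We therefore do not claim an oracle-free separation in the PAC GEN model of \cite{SSHE,Chen}. The functions in Theorem~\ref{inf:main} have exponentially long descriptions, as part 3 forces, but the algorithm sees them only through its $T$ examples. Finally, whenever our lower bounds are superpolynomial, the rate $1+\gamma$ tends to $1$ with $n$, although it may do so arbitrarily slowly.

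\subsection{Our Techniques}
We start with an exchange that only breaks even. Let $g$ be a Boolean function and $h(x,x')=g(x)+g(x')$. One copy of the phase state $\sum_x(-1)^{g(x)}\ket x$ yields a classical example of $h$. This is the interference behind Deutsch's algorithm and hidden matching \cite{CEMM,BJK}. In the other direction, a quantum example of $h$ yields two phase states with probability $1/2$, and otherwise nothing.

Our basic gadget is a three-function version of this exchange. For Boolean functions $g_1,g_2,g_3$, we define a two-bit label such that:
\begin{itemize}
\item a \emph{classical} example can be made from the phase states of $g_1$, $g_2$, $g_3$ and $g_1+g_2+g_3$;
\item a \emph{quantum} example yields, on average, the phase states of $g_1+g_2$, $g_1+g_3$ and $g_2+g_3$.
\end{itemize}
Each $g_i$ appears twice in each list, so nothing seems to be gained. But the states that come out are of a different kind from those that go in, and we can exploit this.

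Let $f$ be a multivariate polynomial of degree less than $D$. A \emph{line state of size $w$} is a phase state that depends on $f$ at $w$ random points of a random line. Two operations on such states are free. A state of size $2$ splits into two states of size $1$, because two points on a random line are independent. A state of size $D$ extends to size $2D$, by interpolation. The new points are not yet useful, since they lie on the old line.

The gadget moves them. If $g_1,g_2,g_3$ involve $1$, $1$ and $w$ points of a line, it consumes states of sizes $1,1,w,w+2$ and returns sizes $2,w+1,w+1$. After a split, its net effect is to pass one point from a richer line to a poorer one. The points gained by interpolation can therefore flow down until they become independent points. Our concept class is a mixture of gadgets at geometrically spaced sizes, weighted so that its quantum examples supply slightly more of \emph{every} size than its classical examples demand.

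The lower bounds follow because the space of polynomials has large dimension. For Theorem~\ref{inf:ceiling}, we show that amplification at most doubles an entropy associated with the examples. A rate above $2$ then forces this entropy to grow sublinearly, which implies learnability.

\subsection{Related Work}
\paragraph{Quantum sample access.} In distribution-free PAC learning, quantum examples save only a constant factor \cite{AdW}. They make noisy parities and learning with errors easy \cite{CSS,GKZ}, which gives separations in time if the classical problems are hard. Caro \etal~\cite{CNS} proved unconditional exponential separations for property testing, where the output is a single bit. These results concern inference about the function, and do not produce new data for a function that remains unlearnable.

\paragraph{Sample amplification.} Axelrod \etal~\cite{AGSV} showed that $T$ classical samples from a distribution on $K$ points yield $\Theta(T/\sqrt K)$ more at constant error. A general theory appears in \cite{AGHSV}. The closest work to ours is by Bansal \etal~\cite{BCM}, who studied classical amplification for function classes and related lower bounds for linear classes to erasure decoding. Our classical lower bound uses linear independence of the labels, as theirs does.

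\paragraph{Cloning.} Optimal cloning has been studied for arbitrary pure states \cite{Werner}, mixed states \cite{FGSS}, and structured families \cite{BCM,HLVG}. Any cloner for quantum examples gives an amplifier, by measuring its output. Our amplifier cannot arise in this way: Theorem~\ref{thm:lower} shows that, for our class, one extra copy already costs error $\Omega(1/(Tn))$.

\paragraph{More values than queries.} With quantum \emph{queries}, van Dam \cite{vD} obtains almost two values of a Boolean function per query, and Boneh and Zhandry \cite{BZ} limit such gains for random functions with large range. Childs \etal~\cite{CDHS} halve the number of queries needed to learn a univariate polynomial. Kerenidis and de Wolf \cite{KdW} used the two-point interference above to study locally decodable codes. Restricting a polynomial to a random line is a standard tool of local correction \cite{BF}.

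\subsection{Outline}
Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:upper} constructs the class and its amplifier, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:ceiling} proves the converse, and Section~\ref{sec:conclusion} lists open problems.

\section{Preliminaries}\label{sec:prelim}
Logarithms are in base $2$, and $H$ is Shannon entropy. Circuits may use two-qubit gates with efficiently computable entries. Compiling our amplifier to a fixed universal gate set adds error $2^{-T}$ at polynomial cost.

\subsection{Examples and Amplification}
Let $X\subseteq\{0,1\}^n$ be a known set, and let $\cC$ be a class of functions $h\colon X\to\F_2^\ell$. A \emph{classical example} is a sample from $\cD_h$, the distribution of $(x,h(x))$ for uniform $x\in X$. A \emph{quantum example} is a copy of
\[
\ket{\psi_h}=|X|^{-1/2}\sum_{x\in X}\ket{x,h(x)}.
\]
To \emph{learn to error $\varepsilon$} is to output a classical description of a hypothesis that differs from $h$ on at most an $\varepsilon$ fraction of $X$, or of a generator within TV distance $\varepsilon$ of $\cD_h$.

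\begin{definition}[Amplifier]
A \emph{quantum $(T,m,\varepsilon)$-amplifier} for $\cC$ is an algorithm that, for every $h\in\cC$, maps $\ket{\psi_h}^{\otimes T}$ to a classical output within TV distance $\varepsilon$ of $\cD_h^{\otimes m}$. A \emph{classical} amplifier receives $T$ classical examples instead. It may still use unbounded quantum computation.
\end{definition}

\subsection{Finite Fields}
Let $\F$ be the field of size $q$, a power of two, and let $\Tr\colon\F\to\F_2$ be the trace. The Fourier transform $\ket y\mapsto q^{-1/2}\sum_{\lambda\in\F}(-1)^{\Tr(\lambda y)}\ket\lambda$ is its own inverse and has circuits of size $\poly(\log q)$. By the Schwartz--Zippel lemma, a nonzero polynomial of total degree less than $D$ vanishes on at most a $(D-1)/q$ fraction of $\F^v$.

\section{Quantum Examples Can Be Amplified at a Linear Rate}\label{sec:upper}
In this section and the next, fix integers $k\geq3$ and $v\geq1$, and a power of two $q$, with
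\[
D=2^{k-1},\qquad q\geq2^{15}D^2,\qquad \gamma=\frac1{1000D}.
\]
Let $\cP$ be the space of $v$-variate polynomials over $\F$ of total degree less than $D$. Its dimension is $N=\binom{v+D-1}{v}$. The unknown function will be indexed by $f\in\cP$. None of our operations depends on $f$.

\subsection{Line States}
Let $\Omega$ be the set of tuples $\omega=(a,b,t,\lambda)$ with $a,b\in\F^v$ and $t,\lambda\in\F^{2D}$, where the entries of $t$ are distinct. Such a tuple specifies $2D$ collinear \emph{points} $z_i=a+t_ib$.

\begin{definition}[Line State]
For $S\subseteq[2D]$, let
\[
g_S(\omega)=\sum_{i\in S}\Tr\bigl(\lambda_if(z_i)\bigr),\qquad
\ket{\Phi_S}=|\Omega|^{-1/2}\sum_{\omega\in\Omega}(-1)^{g_S(\omega)}\ket\omega.
\]
We call $\ket{\Phi_S}$ a \emph{line state of size $|S|$}.
\end{definition}
Line states of equal size differ only by a permutation of the pairs $(t_i,\lambda_i)$, so we treat them as interchangeable.

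\begin{lemma}\label{lem:moves}
The following can be done exactly, in time $\poly(v,D,\log q)$.
\begin{enumerate}
\item (Split) Turn a line state of size $2$ into two line states of size $1$.
\item (Extend) Turn a line state of size $D$ into one of size $2D$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work after a Fourier transform on every register $\lambda_i$. Then $\ket{\Phi_S}$ is the uniform superposition, over $a,b,t$, of $\ket{a,b,t}\ket{y_1,\dots,y_{2D}}$, where $y_i=f(z_i)$ for $i\in S$ and $y_i=0$ otherwise.

Let $S=\{1,2\}$. Since $t_1\neq t_2$, the map $(a,b)\mapsto(z_1,z_2)$ is a bijection for each $t$. Applying it leaves a fixed state tensored with two copies of $q^{-v/2}\sum_z\ket{z,f(z)}$. To each copy, adjoin uniform superpositions over $b$ and $t$ and zero registers $y_2,\dots,y_{2D}$, and replace $z$ by $a=z-t_1b$. This gives $\ket{\Phi_{\{1\}}}$.

Let $S=[D]$. The restriction of $f$ to the line has degree less than $D$. Hence $f(z_i)$ for $i>D$ is a function of $t,y_1,\dots,y_D$, by Lagrange interpolation. Adding it to the register $y_i$ for each such $i$ gives $\ket{\Phi_{[2D]}}$.
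\end{proof}

\subsection{The Exchange Gadget}
Let $V=\{000,110,101,011\}\subset\F_2^3$. We identify $(s_1,s_2)\in\F_2^2$ with $s_1\cdot110+s_2\cdot101\in V$.

\begin{definition}[Gadget]
Let $w_1,w_2,w_3$ be positive integers with sum at most $2D$. Fix disjoint sets $I_1,I_2,I_3\subseteq[2D]$ of these sizes, and let $G=(g_{I_1},g_{I_2},g_{I_3})\colon\Omega\to\F_2^3$. The \emph{gadget $(w_1,w_2,w_3)$} is the function that maps four tuples $(\omega^j)_{j\in V}\in\Omega^4$ to the two bits
\[
(Y_1+Y_2,\;Y_1+Y_3),\qquad\text{where } Y=\sum_{j\in V}G(\omega^j).
\]
\end{definition}
Under our identification, the inner product of $s\in V$ with this label is $s\cdot Y$.

\begin{lemma}\label{lem:gadget}
For the gadget $(w_1,w_2,w_3)$, the following can be done exactly, in time $\poly(v,D,\log q)$.
\begin{enumerate}
\item From one quantum example, obtain four line states of size $w$, where $w$ is a known, uniformly random entry of the list $(0,\;w_1+w_2,\;w_1+w_3,\;w_2+w_3)$.
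\item From four line states of sizes $w_1$, $w_2$, $w_3$ and $w_1+w_2+w_3$, obtain one classical example.
\end{enumerate}
\end{lemma}
\begin{proof}
For $e\in\F_2^3$, let $S(e)$ be the union of the sets $I_i$ with $e_i=1$. Then $g_{S(e)}=e\cdot G$.

For part 1, apply Hadamard gates to the two label qubits and measure them. The outcome $s\in V$ is uniform. The remaining state is proportional to
\[
\sum_{(\omega^j)}(-1)^{s\cdot Y}\ket{(\omega^j)}=\bigotimes_{j\in V}\sum_{\omega^j}(-1)^{s\cdot G(\omega^j)}\ket{\omega^j},
\]
so it is $\ket{\Phi_{S(s)}}^{\otimes4}$.

For part 2, note that $111+V=\{111,001,010,100\}$. So we can place the given states in four registers indexed by $V$, with $\ket{\Phi_{S(111+j)}}$ in register $j$. Prepare two control qubits in the state $\frac12\sum_{s\in V}\ket s$. Controlled on $s$, move the content of each register $j$ to register $j+s$. All amplitudes now have equal magnitude, and the sign of $\ket s\ket{(\omega^j)}$ is $-1$ to the power
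\[
\sum_{j\in V}(111+j+s)\cdot G(\omega^j)=\theta+s\cdot Y,\qquad\text{where }\theta=\sum_{j\in V}(111+j)\cdot G(\omega^j).
\]
Since $\theta$ does not depend on $s$, Hadamard gates on the control qubits turn them into the label of $(\omega^j)$. Measuring all registers gives a uniform input together with its label.
\end{proof}
Before that last measurement, we hold a quantum example spoiled by the signs $(-1)^\theta$. This is why the output cannot be fed back in.

\subsection{The Concept Class}
Let $\alpha=2^{-k}$ and $\eta=\alpha/60=1/(120D)$, and define
\[
c_i=4^{-i}-\alpha\,(2^{-i}-3^{-i})\qquad(-1\leq i\leq k-1).
\]
Then $c_{-1}=4+\alpha$, $c_0=1$, and $\frac12 4^{-i}\leq c_i\leq4^{-i}$ for $0\leq i\leq k-1$. We use the following weighted \emph{rules}, where $0\leq i\leq k-2$ and $u=2^i$.
\begin{center}
\begin{tabular}{l|l|l|l}
Rule & Weight & Sizes demanded & Sizes supplied\\\hline
Gadget $A_i=(u,u,u)$ & $2(1-\eta)c_i$ & $u,\ u,\ u,\ 3u$ & $2u,\ 2u,\ 2u$\\
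Gadget $B_i=(u,u,2u)$ & $c_i$ & $u,\ u,\ 2u,\ 4u$ & $2u,\ 3u,\ 3u$\\
Split & $c_{-1}$ & $2$ & $1,\ 1$\\
Extend & $8c_{k-1}$ & $D$ & $2D$
\end{tabular}
\end{center}
By Lemma~\ref{lem:gadget}, a gadget's demand is the cost of one classical example, and its supply is the expected yield of one quantum example. Let $\mathrm{Dem}(w)$ and $\mathrm{Sup}(w)$ be the weighted numbers of occurrences of the size $w$ in the last two columns.

\begin{lemma}\label{lem:balance}
For every size $w$, we have $\mathrm{Sup}(w)\geq(1+\eta)\,\mathrm{Dem}(w)$.
\end{lemma}
\begin{proof}
The size $3\cdot2^i$ has supply $2c_i$ and demand $2(1-\eta)c_i$, which suffices. All other sizes that occur are powers of two. For these, first give $A_i$ the weight $2c_i$. We claim that each supply is then at least $1+\alpha/29$ times the demand.

The size $1$ has supply $2c_{-1}=8+2\alpha$ and demand $8c_0=8$.

For $1\leq i\leq k-1$, the size $2^i$ has supply $7c_{i-1}$ and demand $8c_i+c_{i-1}+c_{i-2}$. Here the first term comes from Extend when $i=k-1$, and the last comes from Split when $i=1$. Since $\alpha\leq1/8$, the demand is at most $29\cdot4^{-i}$. The surplus is $6c_{i-1}-8c_i-c_{i-2}$. On a sequence $r^{-i}$ this expression equals $(r-2)(4-r)r^{-i}$, so the surplus is $\alpha3^{-i}\geq\alpha4^{-i}$.

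The size $2^k=2D$ has supply $8c_{k-1}=4^{2-k}+\frac83\alpha3^{2-k}$ and demand $c_{k-2}=\frac34 4^{2-k}+\alpha3^{2-k}$. Their ratio is at least $4/3$. This proves the claim.

Restoring the weight of $A_i$ increases no demand, and keeps at least a $1-\eta$ fraction of each supply. Finally, $(1-\alpha/60)(1+\alpha/29)\geq1+\alpha/60$.
\end{proof}

Let $W\leq3\sum_{i\geq0}4^{-i}=4$ be the total weight of the gadgets. For every rule $R$, including Split and Extend, let $\pi_R$ be its weight divided by $W$. Every weight is at least $\frac34 4^{2-k}=3/D^2$, so
\begin{equation}\label{eq:pi}
\pi_R\geq\frac{3}{4D^2}.
\end{equation}
The weights become integers when multiplied by $60\cdot24^k$. So for some $M=\poly(D)$ we can assign a gadget to each $\tau\in[M]$ so that gadget $R$ receives exactly a $\pi_R$ fraction of $[M]$.

\begin{definition}[The Class $\cC$]
Let $X=[M]\times\Omega^4$. For $f\in\cP$, let $h_f(\tau,(\omega^j))\in\F_2^2$ be the value on $(\omega^j)$ of the gadget assigned to $\tau$. Let $\cC=\{h_f\mid f\in\cP\}$.
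\end{definition}
Elements of $X$ have length $n=\Theta((v+D)\log q)$. The map $f\mapsto h_f$ is $\F_2$-linear, so $\cC$ is a linear class.

\subsection{The Amplifier}
\begin{theorem}\label{thm:upper}
For every $T$, the class $\cC$ has a quantum $(T,\lceil(1+\gamma)T\rceil,\varepsilon)$-amplifier that runs in time $\poly(n,T)$, with
\[
\varepsilon\leq8\log D\cdot\exp\left(-\frac{T}{2\cdot10^7D^4}\right).
\]
\end{theorem}
\begin{proof}
We may assume $T\geq2\cdot10^7D^4$, since the bound otherwise exceeds $1$. Then $m=\lceil(1+\gamma)T\rceil\leq(1+\gamma)^2T$, and \eqref{eq:pi} gives $\lceil\pi_RT\rceil\leq(1+\gamma)\pi_RT$ for every rule $R$. The amplifier does the following, and aborts if it ever lacks a line state that it needs.
\begin{enumerate}
\item In each input example, measure $\tau$. This leaves a quantum example of the corresponding gadget. Convert it to line states by Lemma~\ref{lem:gadget}(1).
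\item For $R\in\{\text{Split},\text{Extend}\}$, apply $R$ exactly $\lceil\pi_RT\rceil$ times.
\item Draw $\tau_1,\dots,\tau_m\in[M]$ independently and uniformly. For each one, use unspent line states and Lemma~\ref{lem:gadget}(2) to make a classical example of its gadget, and output this together with $\tau_i$.
\end{enumerate}
Conditioned on the outcomes of step 1, we hold a tensor product of exact line states. So, given those outcomes and $\tau_1,\dots,\tau_m$, the amplifier either aborts or outputs exact, independent examples of the chosen gadgets. Its TV error is therefore at most the probability of aborting.

For each gadget $R$ and nonzero $s\in V$, the number of inputs with gadget $R$ and outcome $s$ is distributed as $\mathrm{Bin}(T,\pi_R/4)$. The number of outputs with gadget $R$ is distributed as $\mathrm{Bin}(m,\pi_R)$. There are $8(k-1)=8\log D$ such variables. We ask that each variable of the first kind be at least $1-\gamma$ times its mean, and each of the second kind at most $1+\gamma$ times its mean. By Chernoff bounds and \eqref{eq:pi}, each condition fails with probability at most $\exp(-\gamma^2\pi_RT/8)\leq\exp(-T/(2\cdot10^7D^4))$.

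Suppose that all the conditions hold. For each size $w$, the algorithm then produces at least $(1-\gamma)T\,\mathrm{Sup}(w)/W$ states and requests at most $(1+\gamma)^3T\,\mathrm{Dem}(w)/W$. Since $(1+\gamma)^3/(1-\gamma)\leq1+5\gamma\leq1+\eta$, Lemma~\ref{lem:balance} shows that production covers all requests. Step 2 only requests the sizes $2$ and $D$, which are produced entirely in step 1. Hence the amplifier does not abort.
\end{proof}

\section{A Quantum/Classical Separation in Sample Amplification}\label{sec:lower}
We now show that classical examples cannot do the same, and that neither learning nor cloning accounts for Theorem~\ref{thm:upper}.

\subsection{Random Labels Are Nearly Independent}
For $\mathbf x=(x_1,\dots,x_m)\in X^m$, let $\rk(\mathbf x)$ be the rank of the $\F_2$-linear map $f\mapsto h_f(\mathbf x)=(h_f(x_1),\dots,h_f(x_m))$. Call an index $i$ \emph{bad} if adding $x_i$ to $x_1,\dots,x_{i-1}$ increases the rank by less than $2$. Let $p=3D/q$.

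\begin{lemma}\label{lem:rank}
If $8Dm\leq N$ and $\mathbf x$ is uniform, then each index $i$ is bad with probability at most $p$, even conditioned on $x_1,\dots,x_{i-1}$.
\end{lemma}
\begin{proof}
The earlier inputs specify at most $8D(i-1)<N$ points, so some nonzero $f_0\in\cP$ vanishes on all of them. For nonzero $s\in\F_2^2$, we can write $s\cdot h_f(x_i)=\Tr(L_s(f))$. Here $L_s(f)$ is a nonempty sum of terms $\lambda f(z)$, in which each $z$ is uniform in $\F^v$, and the coefficients $\lambda$ are uniform and independent of each other and of the points. By considering one term and using Schwartz--Zippel, we get $\Pr[L_s(f_0)=0]\leq(D-1)/q+1/q=D/q$.

If $L_s(f_0)\neq0$, then some scalar multiple $f$ of $f_0$ has $s\cdot h_f(x_i)=1$, while all its earlier labels are zero. If this holds for all three values of $s$, then no nonzero combination of the two new label bits is in the span of the earlier ones, and $i$ is not bad.
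\end{proof}

\begin{lemma}\label{lem:count}
Suppose that an algorithm receives classical randomness independent of $f$, and a $B$-qubit state that may depend on $f$ and on this randomness. Then for every $r$, there is an $f\in\cP$ for which the TV distance between its output and $\cD_{h_f}^{\otimes m}$ is at least
\[
1-\Pr_{\mathbf x\in X^m}[\rk(\mathbf x)<r]-2^{B-r}.
\]
\end{lemma}
\begin{proof}
Let $Q$ be the output distribution when the state is replaced by the maximally mixed state. Every density matrix is at most the identity, so the actual output distribution is pointwise at most $2^BQ$. Consider the event that the output $(\mathbf x,\mathbf y)$ satisfies $\rk(\mathbf x)\geq r$ and $\mathbf y=h_f(\mathbf x)$. A fixed output satisfies this for at most a $2^{-r}$ fraction of $f\in\cP$. So for some $f$, the event has probability at most $2^{B-r}$. Under $\cD_{h_f}^{\otimes m}$, it has probability $\Pr[\rk(\mathbf x)\geq r]$.
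\end{proof}

\subsection{Hardness of Amplifying, Learning and Cloning}
\begin{theorem}\label{thm:lower}
Let $1\leq T\leq T^*=N/(16D(n+2))$. The following hold for $\cC$.
\begin{enumerate}
\item Every classical $(T,\lceil(1+\gamma)T\rceil,\varepsilon)$-amplifier has $\varepsilon\geq1-2^{1-\gamma T/2}$.
\item Every classical $(T,T+1,\varepsilon)$-amplifier has $\varepsilon\geq3/4-3D(T+1)/q$.
\item Every learner with $T$ quantum examples achieves error $1/3$ with probability at most $2^{-N}$ for some target.
\item Every channel that maps $T$ quantum examples to $T+1$ quantum examples has trace distance error at least $1/(4T(n+2))$ for some target.
\end{enumerate}
\end{theorem}
\begin{proof}
Every value of $m$ below satisfies $8Dm\leq N$, so Lemma~\ref{lem:rank} applies. Let $K$ be the number of bad indices, so that $\rk(\mathbf x)\geq2(m-K)$. The inputs of classical examples are independent of $f$, so Lemma~\ref{lem:count} applies to classical amplifiers with $B=2T$.

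For part 1, let $m=\lceil(1+\gamma)T\rceil$ and $r=m+T$. If $\rk(\mathbf x)<r$, then $4^K>2^{m-T}$. Lemma~\ref{lem:rank} gives $\E[4^K]\leq(1+3p)^m\leq e^{3pm}$. We have $3p\leq0.28\gamma$ and $\gamma m\leq(1+\gamma)(m-T)$, so $e^{3pm}\leq2^{(m-T)/2}$. By Markov's inequality and Lemma~\ref{lem:count},
\[
\varepsilon\geq1-2^{-(m-T)/2}-2^{-(m-T)}\geq1-2^{1-\gamma T/2}.
\]

For part 2, take $m=T+1$ and $r=2m$, and use $\Pr[K>0]\leq pm$.

For part 3, let $f\neq0$ and $S\neq\emptyset$. Averaging over $\lambda$ shows that $\E_\omega(-1)^{g_S(\omega)}$ is the probability that $f(z_i)=0$ for all $i\in S$, which is at most $D/q$. Therefore
\[
\Pr_x[h_f(x)=0]=\frac14\sum_{s\in\F_2^2}\E_x(-1)^{s\cdot h_f(x)}\leq\frac14+\frac{3D}{4q}<\frac13.
\]
By linearity, distinct polynomials give functions that differ on more than $2/3$ of $X$, and hence distributions at TV distance more than $2/3$. A successful learner thus identifies $f$. Its input has dimension at most $2^{T(n+2)}$, so it identifies a uniformly random $f$ with probability at most $2^{T(n+2)}/q^N\leq2^{-N}$.

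For part 4, let the channel have error $\varepsilon$, and let $m=2T(n+2)$. Apply it $m-T$ times, each time to $T$ of the current registers, and then measure. By the triangle inequality, this is a quantum $(T,m,m\varepsilon)$-amplifier. Apply Lemma~\ref{lem:count} with $B=m/2$ and $r=m$. Since $\Pr[K>m/2]\leq2p$, we get $m\varepsilon\geq1-2p-2^{-m/2}\geq1/2$.
\end{proof}

\subsection{Choosing the Parameters}\label{sec:params}
\begin{proof}[Proof of Theorem~\ref{inf:main}]
Take $v=D$ and $q=2^{15}D^2$, with $D$ large. Then $n=\Theta(D\log D)$, so $\gamma=\Theta(\log n/n)$. Also $N=\binom{2D-1}{D}\geq2^{D-1}$, so $T^*=2^{\Omega(n/\log n)}$. Now apply Theorem~\ref{thm:upper} and parts 1 and 3 of Theorem~\ref{thm:lower}.
\end{proof}
For the first variant in the introduction, take $v=D\geq32$ and $q=2^D$. Then $n=\Theta(D^2)$, and part 2 of Theorem~\ref{thm:lower} gives error $3/4-o(1)$ for all $T\leq2^{D/2}$. For the second, fix $D$ and $q$ and let $v$ grow. Then $n=\Theta(v)$, $N=\Theta(n^{D-1})$ and $T^*=\Theta(n^{D-2})$.

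\section{For Linear Classes, a Rate Above Two Implies Learning}\label{sec:ceiling}
Now let $\cC$ be any linear class of functions $X\to\F_2^\ell$, and let $L=n+\ell$. For $\mathbf x\in X^t$ and $\mathbf s\in(\F_2^\ell)^t$, define the linear functional $\chi_{\mathbf x,\mathbf s}(h)=\sum_is_i\cdot h(x_i)$ on $\cC$. Let $Z_t$ be this functional for uniform $\mathbf x$ and $\mathbf s$. It takes at most $2^{tL}$ values.

\begin{lemma}\label{lem:entropy}
If $\cC$ has a quantum $(T,m,\varepsilon)$-amplifier, then $H(Z_m)\leq2H(Z_T)+3\sqrt\varepsilon\,mL+1$.
\end{lemma}
\begin{proof}
We may assume that $\varepsilon\leq1$ and that the amplifier always outputs $m$ pairs. Consider the state $|\cC|^{-1/2}\sum_h\ket h\ket{\psi_h}^{\otimes T}$. The Fourier basis of the first register is indexed by linear functionals on $\cC$. Let $P$ be the outcome of measuring in this basis. Writing the labels in the Hadamard basis shows that $P$ is distributed as $Z_T$. This remains true if we first run the amplifier on the other registers.

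Let the amplifier output $(\mathbf x,\mathbf y)$, leaving the first register in the state $\rho$. Let $\Pi$ project onto those $h$ with $h(\mathbf x)=\mathbf y$. Then $\E\operatorname{tr}(\Pi\rho)\geq1-\varepsilon$. Draw $\mathbf s$ uniformly and let $Q=\chi_{\mathbf x,\mathbf s}$. The distribution of $Q$ is within $\varepsilon$ of that of $Z_m$.

The unitary $U\colon\ket h\mapsto(-1)^{Q(h)}\ket h$ shifts the Fourier basis by $Q$, and acts as a scalar on the range of $\Pi$. By the gentle measurement lemma, $\rho$ is within trace distance $\sqrt{1-\operatorname{tr}(\Pi\rho)}$ of a state in that range. So the expected trace distance between $\rho$ and $U\rho U^\dagger$ is at most $2\sqrt\varepsilon$. It follows that the distribution of $P+Q$ is within $2\sqrt\varepsilon$ of that of $Z_T$.

We can therefore couple $P+Q$ with a variable $P'$ distributed as $Z_T$, and $Q$ with a variable $Q'$ distributed as $Z_m$, so that $Q'=P+P'$ except with probability $3\sqrt\varepsilon$. Fano's inequality gives $H(Q'\mid P,P')\leq1+3\sqrt\varepsilon\,mL$, and $H(P,P')\leq2H(Z_T)$.
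\end{proof}

\begin{theorem}\label{thm:ceiling}
For all $\xi,\beta\in(0,1/2]$, there is an integer $J=(L/(\xi\beta))^{O(1/\xi)}$ with the following property. Suppose that the linear class $\cC$ has a quantum $(T,m,\varepsilon)$-amplifier with $m\geq(2+\xi)T$ and $\varepsilon\leq1/J$. Then any learner that outputs a member of $\cC$ consistent with $JT$ classical examples has expected error at most $\beta$.
\end{theorem}
\begin{proof}
Let $j_0=\lceil8/(\xi\beta)\rceil$ and $j_{i+1}=\lfloor(2+\xi)j_i\rfloor$, so that $(2+\xi/2)j_i\leq j_{i+1}\leq3j_i$. Let $I=\lceil(8/\xi)\ln(2L/\beta)\rceil$ and $J=j_I\lceil12LI/\beta\rceil^2$.

Running the amplifier on $j_i$ blocks, and discarding any excess, gives a $(j_iT,j_{i+1}T,j_i\varepsilon)$-amplifier. Write $\sigma_i=H(Z_{j_iT})/(j_iT)$. Then $\sigma_0\leq L$, and Lemma~\ref{lem:entropy} gives
\[
\sigma_{i+1}\leq\frac{\sigma_i}{1+\xi/4}+3L\sqrt{j_i\varepsilon}+\frac1{j_{i+1}}.
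\]
Hence $\sigma_I\leq Le^{-\xi I/8}+3LI\sqrt{j_I\varepsilon}+1/j_0\leq\beta$.

Let $t^*=j_IT$. Let $p_t$ be the probability that some label bit of the $(t+1)$st example, viewed as a functional on $\cC$, is outside the span of the label bits of the first $t$. This is nonincreasing in $t$, and it bounds the expected error of any consistent learner with $t$ examples. Given $\mathbf x$, the variable $Z_{t^*}$ is uniform on the span of the label bits. So $H(Z_{t^*}\mid\mathbf x)$ is the expected dimension of that span, and
\[
t^*p_{t^*}\leq\sum_{t<t^*}p_t\leq H(Z_{t^*}\mid\mathbf x)\leq H(Z_{t^*})\leq\beta t^*.
\]
Since $JT\geq t^*$, we conclude that $p_{JT}\leq\beta$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We constructed classes whose quantum examples can be exchanged for classical ones at a rate above one, with exponentially small error, long before learning or classical amplification at that rate is possible. Three questions remain.

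\paragraph{The Best Rate.} For linear classes that need superpolynomially many examples to learn, we achieve rates that tend to $1$ arbitrarily slowly. With polynomially many inputs and negligible error, we rule out every constant rate above $2$. Is some constant rate above $1$ possible? Our gain is inversely proportional to the number of points that determine a line's values, which suggests a connection with constant-query locally correctable codes.

\paragraph{Nonlinear Classes.} The proof of Theorem~\ref{thm:ceiling} uses the Fourier basis of the class. We do not know whether the bound of $2$ holds for arbitrary function classes, or for general distributions.

\paragraph{One-Bit Labels.} Our gadget needs two label bits, and its one-bit analogue only breaks even. Can a class of Boolean functions satisfy Theorem~\ref{inf:main}?

\begin{thebibliography}{KMR+94}
\bibitem[AdW18]{AdW} S.~Arunachalam and R.~de Wolf. Optimal quantum sample complexity of learning algorithms. \emph{JMLR}, 2018.
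\bibitem[AGH+22]{AGHSV} B.~Axelrod, S.~Garg, Y.~Han, V.~Sharan and G.~Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315.
\bibitem[AGSV20]{AGSV} B.~Axelrod, S.~Garg, V.~Sharan and G.~Valiant. Sample amplification: increasing dataset size even when learning is impossible. \emph{ICML}, 2020.
\bibitem[BCM26]{BCM} N.~Bansal, M.~C.~Caro and G.~Mahajan. Cloning is as hard as learning for stabilizer states. arXiv:2604.15269.
\bibitem[BF90]{BF} D.~Beaver and J.~Feigenbaum. Hiding instances in multioracle queries. \emph{STACS}, 1990.
\bibitem[BJ95]{BJ} N.~Bshouty and J.~Jackson. Learning DNF over the uniform distribution using a quantum example oracle. \emph{COLT}, 1995.
\bibitem[BJK04]{BJK} Z.~Bar-Yossef, T.~S.~Jayram and I.~Kerenidis. Exponential separation of quantum and classical one-way communication complexity. \emph{STOC}, 2004.
\bibitem[BZ13]{BZ} D.~Boneh and M.~Zhandry. Quantum-secure message authentication codes. \emph{EUROCRYPT}, 2013.
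\bibitem[CDHS16]{CDHS} A.~Childs, W.~van Dam, S.-H.~Hung and I.~Shparlinski. Optimal quantum algorithm for polynomial interpolation. \emph{ICALP}, 2016.
\bibitem[CEMM98]{CEMM} R.~Cleve, A.~Ekert, C.~Macchiavello and M.~Mosca. Quantum algorithms revisited. \emph{Proc.\ R.\ Soc.\ A}, 1998.
\bibitem[Che26]{Chen} K.~Chen. A quantum/classical example oracle separation for making things up. arXiv:2608.11648.
\bibitem[CNS26]{CNS} M.~C.~Caro, P.~Naik and J.~Slote. Testing classical properties from quantum data. \emph{ITCS}, 2026.
\bibitem[CSS15]{CSS} A.~Cross, G.~Smith and J.~Smolin. Quantum learning robust against noise. \emph{Phys.\ Rev.\ A}, 2015.
\bibitem[Dam98]{vD} W.~van Dam. Quantum oracle interrogation: getting all information for almost half the price. \emph{FOCS}, 1998.
\bibitem[FGSS26]{FGSS} M.~Fanizza, D.~Grinko, T.~Scharnhorst and J.~Spilecki. Optimal cloning of mixed states. arXiv:2608.27298.
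\bibitem[GKZ19]{GKZ} A.~Grilo, I.~Kerenidis and T.~Zijlstra. Learning-with-errors problem is easy with quantum samples. \emph{Phys.\ Rev.\ A}, 2019.
\bibitem[HLVG26]{HLVG} Y.~Herasymenko, J.~Lin, P.~Verduyn Lunel and D.~Grinko. Approximate cloning of structured pure states. arXiv:2610.06723.
\bibitem[KdW03]{KdW} I.~Kerenidis and R.~de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. \emph{STOC}, 2003.
\bibitem[KMR+94]{KMRRSS} M.~Kearns, Y.~Mansour, D.~Ron, R.~Rubinfeld, R.~Schapire and L.~Sellie. On the learnability of discrete distributions. \emph{STOC}, 1994.
\bibitem[SG04]{SG} R.~Servedio and S.~Gortler. Equivalences and separations between quantum and classical learnability. \emph{SIAM J.\ Comput.}, 2004.
\bibitem[SSHE21]{SSHE} R.~Sweke, J.-P.~Seifert, D.~Hangleiter and J.~Eisert. On the quantum versus classical learnability of discrete distributions. \emph{Quantum}, 2021.
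\bibitem[Wer98]{Werner} R.~F.~Werner. Optimal cloning of pure states. \emph{Phys.\ Rev.\ A}, 1998.
\end{thebibliography}
\end{document}
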